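\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\large\textbf{Empirical measures and spherical means on compact manifolds in the quadratic Wasserstein metric}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} Riemannian manifold, optimal matching, spherical mean,\\ Kantorovich potential, strong mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
Borda proved nonasymptotic bounds, with explicit leading constants, for the quadratic Wasserstein distance between the empirical measure of a weakly dependent sample on a compact Riemannian manifold and its reference measure. We give an elementary proof of his theorem. Each sample point is spread over a small geodesic sphere, and the result is tested against a single Kantorovich potential. The only analytic estimate needed is a bound on spherical means, which comes from the Cauchy--Schwarz inequality in polar coordinates and the Poincar\'e inequality. The heat kernel, eigenfunction expansions, comparison geometry and dynamical optimal transport play no role. The proof also lowers the leading constant in dimensions $d=3$ and $d \ge 5$, and covers $\alpha$-mixing samples on every compact manifold, with no assumption on the eigenfunctions.
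\end{abstract}

\section{Introduction}

Let $X_1, \dots, X_N$ be random variables with common distribution $\mu$, and let $\mu_N=N^{-1} \sum_{n=1}^N \delta_{X_n}$ be their empirical measure. For independent uniform points in $[0,1]^d$, the mean Wasserstein distance from $\mu_N$ to $\mu$ has order $(\log N/N)^{1/2}$ if $d=2$ and $N^{-1/d}$ if $d \ge 3$, by the matching theorems of Ajtai, Koml\'os, Tusn\'ady \cite{AKT} and Talagrand \cite{TA}.

Our setting is a compact, connected, smooth Riemannian manifold $M$ without boundary, of dimension $d$ and volume $V=\Vol(M)$. For independent uniform points on a surface, Ambrosio, Stra and Trevisan \cite{AST} found that $\E W_2^2(\mu_N,\mu) \sim V \log N/(4 \pi N)$. Borda \cite[Theorem 2]{BOR} obtained upper bounds of the classical order in every dimension $d \ge 2$, for dependent samples and for every $\mu$ that dominates a positive multiple of the volume. The purpose of this paper is to give a simple proof of Borda's theorem, which we obtain in the following stronger form. The mixing coefficients $\alpha$ and $\beta$ are defined in Section \ref{notationsection}.

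\begin{thm}\label{maintheorem} There is a constant $C(M)>0$, depending only on $M$, with the following property. Let $c>0$ and $B \ge 0$ be such that $\mu \ge c \Vol/V$ and $\sum_{1 \le m<n \le N} \alpha(X_m,X_n) \le BN$, and put $c_1=1+(1-c)^{1/2}$.
\begin{enumerate}
\item[(i)] For $d=2$, we have
\[ \sqrt{\E W_2^2(\mu_N,\mu)} \le \sqrt{\frac{V+BC(M)}{\pi c}} \cdot \sqrt{\frac{\log N}{N}} + \frac{C(M)}{\sqrt{cN}} . \]
\item[(ii)] For $d \ge 3$, we have
\[ \sqrt{\E W_2^2(\mu_N,\mu)} \le \kappa_d\, c_1^{1-2/d} \left( \frac{V(1+48B)}{cN} \right)^{1/d} + C(M) \left( \frac{1+B}{cN} \right)^{3/(2d)} , \]
where, with $\omega=2\pi^{d/2}/\Gamma(d/2)$ the area of the unit sphere in $\mathbb{R}^d$,
\begin{equation}\label{kappa}
\kappa_d := \frac{d}{d-2} \left( \frac{d-2}{\omega} \right)^{1/d} \le \sqrt{\frac{d}{\pi}} \left( \frac{8}{d(d-2)} \right)^{1/d} .
\end{equation}
\end{enumerate}
\end{thm}

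In \cite{BOR} the leading constant in (ii) is the right-hand side of \eqref{kappa}. The two sides agree only for $d=4$, and their ratio tends to $1/\sqrt{2e}$ as $d \to \infty$. The mixing hypothesis in \cite{BOR} is placed on the larger coefficients $\beta(X_m,X_n)$, and $\alpha(X_m,X_n)$ is allowed only if $M$ has a uniformly bounded orthonormal basis of Laplace eigenfunctions. Theorem \ref{maintheorem} contains both versions, and shows that the condition on the eigenfunctions is unnecessary.

The proof in \cite{BOR}, like the arguments in \cite{AST,BL,BST}, smooths the measures with the heat kernel. It rests on three substantial results. The Laplacian comparison theorem, in the sense of distributions, controls the cost of smoothing. An inequality of Peyre \cite{PEY}, derived from the Benamou--Brenier formula, bounds $W_2$ by a negative Sobolev norm. This norm is expanded in eigenfunctions, and is then evaluated by the Minakshisundaram--Pleijel expansion. Borda and Cuenin \cite{BC} later developed the method for general kernels and for $W_p$. Following Ledoux \cite{LE}, they replace the Benamou--Brenier formula by the Hamilton--Jacobi equation for the Hopf--Lax semigroup, and on a general manifold they again use the heat kernel. Garc\'ia Arias \cite{GA} treats point processes of nearly uniform intensity by a triangulation and a multiscale argument, which gives orders of magnitude with unspecified constants.

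We keep the scheme of smoothing and then estimating a Sobolev norm, but need none of the three results. Our smoothing moves each point a distance $r$ along a geodesic in a uniformly random direction, so its cost is at most $r$ by definition. The Sobolev norm of a smoothed point mass is found by integrating along geodesic rays (Lemma \ref{spherelemma}), and both leading constants come from the single integral $\int \mathrm{d}u/(\omega u^{d-1})$. The comparison of $W_2$ with the Sobolev norm takes a few lines: an optimal Kantorovich potential $f$ satisfies $W_2^2(\mu,\nu) \le \int f \dd(\mu-\nu)$ and $\int |\nabla f|^2 \dd\mu \le 4W_2^2(\mu,\nu)$. What remains is the variance of a sum of bounded vectors in a Hilbert space.

These ingredients have a history. Replacing point charges by charged spheres goes back to Onsager \cite{ON}, and Chafa\"i, Hardy and Ma\"ida \cite{CHM} smear over balls to obtain $W_1$ estimates for Coulomb gases. The gradient bound for the potential is a standard step in the construction of optimal maps, see McCann \cite{MC}. The inequality it yields is Peyre's, and we claim no priority for its short derivation. The covariance inequality that takes us from $\beta$ to $\alpha$ is, up to the constant, due to Dehling and Philipp \cite{DP}. We prove all of these steps below.

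The proof of Theorem \ref{maintheorem} occupies Sections \ref{smoothingsection} and \ref{mixingsection}. Section \ref{heatsection} is a supplement, in which we recover the spectral inequalities \cite[Theorems 5 and 8]{BOR}. We do not revisit the applications to random walks given in \cite{BOR}.

\section{Notation}\label{notationsection}

We write $\rho$ for the geodesic distance, $\sigma=\Vol/V$ for the uniform distribution, and $\| \cdot \|_2$ for the norm of $L^2(M,\Vol)$. The letter $C$ stands for positive constants that depend only on $M$ and may differ at each occurrence. Let $\mathcal{P}(M)$ be the set of Borel probability measures on $M$. For $\mu,\nu \in \mathcal{P}(M)$, the quantity $W_2^2(\mu,\nu)$ is the infimum of $\int \rho^2 \dd\vartheta$ over all couplings $\vartheta$ of $\mu$ and $\nu$. A Markov kernel $Q$ on $M$ acts on functions and measures by $Qf(x)=\int f(y) Q(x,\mathrm{d}y)$ and $\int f \dd(\mu Q)=\int Qf \dd\mu$.

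Let $\mathcal{L}$ be the space of Lipschitz functions $f:M \to \mathbb{R}$ with $\int f \dd\sigma=0$. By Rademacher's theorem they are differentiable $\Vol$-almost everywhere. \emph{We set $\nabla f(x)=0$ wherever $f$ is not differentiable}, so that $|\nabla f|$ is a Borel function defined at every point.

For $M$-valued random variables $X,Y$, let $\tau$ be the law of $(X,Y)$ minus the product of its marginals. Then $\beta(X,Y)$ is the supremum of $|\tau(E)|$ over Borel sets $E \subseteq M \times M$, and $\alpha(X,Y)$ is the supremum over products $E=E_1 \times E_2$. Thus $\alpha \le \beta$. Writing bounded real Borel functions $f,g$ as integrals of indicators gives
\begin{equation}\label{scalar}
|\E f(X)g(Y)-\E f(X) \E g(Y)| \le 4 \alpha(X,Y) \sup |f| \sup |g| .
\end{equation}

We use four textbook facts. For the first see \cite[Theorem 5.10]{VI}, for the second \cite{HE}, and for the last two \cite{CH}. Here $\mathrm{d}\theta$ is the uniform probability measure on the unit sphere $S_xM$ of $T_xM$, and $R>0$ is fixed so that $2R$ is less than the injectivity radius.
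\begin{itemize}
\item \emph{Kantorovich duality.} Any $\mu,\nu \in \mathcal{P}(M)$ have an optimal coupling $\vartheta$, and there are Lipschitz functions $f,g$ such that $f(x)+g(y) \le \rho(x,y)^2$ for all $x,y$, with equality $\vartheta$-almost everywhere.
\item \emph{The Poincar\'e inequality.} We have $\| f \|_2 \le C \| \nabla f \|_2$ for all $f \in \mathcal{L}$.
\item \emph{Liouville's theorem.} The geodesic flow preserves the measure $\mathrm{d}\theta \dd\sigma(x)$ on the unit tangent bundle.
\item \emph{Polar coordinates.} In the coordinates $\exp_x(u\theta)$, $0<u \le 2R$, we have $\mathrm{d}\Vol=\omega u^{d-1} J_x(u,\theta) \dd u \dd\theta$, where $0<1/J_x(u,\theta) \le 1+Cu^2$.
\end{itemize}

\section{A smoothing inequality for Markov kernels}\label{smoothingsection}

The following inequality has the same shape as those in \cite{BOR,BC}. The kernel need not have a density, which allows us to apply it to spheres.

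\begin{thm}\label{smoothingtheorem} Let $Q$ be a Markov kernel and $r>0$ a number such that $\sigma Q=\sigma$ and $\int \rho(x,y)^2 Q(x,\mathrm{d}y) \le r^2$ for all $x \in M$. Let $\mu,\nu \in \mathcal{P}(M)$ satisfy $\mu \ge c\sigma$ and $\mu Q \ge b\sigma$, where $c \ge 0$ and $b>0$. Then, with $c_1=1+(1-c)^{1/2}$,
\[ W_2(\mu,\nu) \le c_1 r + 2 \sqrt{\frac{V}{b}} \, \sup_{\substack{f \in \mathcal{L} \\ \| \nabla f \|_2 \le 1}} \int_M Qf \dd(\mu-\nu) . \]
\end{thm}
\noindent If $c>0$, then $b=c$ is admissible, because $\mu Q \ge c\sigma Q=c\sigma$.

\subsection{Spherical means}

The kernel we use is the spherical mean
\[ A_r f(x)=\int_{S_xM} f(\exp_x(r\theta)) \dd\theta . \]
It moves no point farther than $r$, and $\sigma A_r=\sigma$ by Liouville's theorem. Hence Theorem \ref{smoothingtheorem} applies to $Q=A_r$.

\begin{lem}\label{spherelemma} For $0<r \le R$, $x \in M$ and $f \in \mathcal{L}$, we have $|A_rf(x)| \le D(r) \| \nabla f \|_2$, where
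\[ D(r)= \begin{cases} \displaystyle \left( \frac{1}{2\pi} \log \frac{R}{r} \right)^{1/2}+C & \textrm{if } d=2, \\[4mm] \displaystyle \frac{r^{1-d/2}}{\sqrt{(d-2)\omega}} \left( 1+Cr^{1/2} \right) & \textrm{if } d \ge 3 . \end{cases} \]
\end{lem}

\begin{proof} For a Borel function $h \ge 0$, the Cauchy--Schwarz inequality in polar coordinates gives
\begin{equation}\label{polar}
\int_r^{2R} A_u h(x) \dd u \le I(r)^{1/2} \| h \|_2, \qquad \textrm{where} \quad I(r)=\int_r^{2R} \frac{1+Cu^2}{\omega u^{d-1}} \dd u .
\end{equation}
By Fubini's theorem, $f$ is differentiable at almost every point of almost every ray $u \mapsto \exp_x(u\theta)$, $0<u \le 2R$. Integrating its derivative along these rays, we get for each $s \in [R,2R]$
\[ |A_r f(x)| \le \int_r^{2R} A_u |\nabla f|(x) \dd u + A_s|f|(x) . \]
Average over $s$, and apply \eqref{polar} to both terms. Together with the Poincar\'e inequality, this yields
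\[ |A_r f(x)| \le I(r)^{1/2} \| \nabla f \|_2 + R^{-1} I(R)^{1/2} \| f \|_2 \le \left( I(r)^{1/2}+C \right) \| \nabla f \|_2 . \]
Finally, $I(r) \le \frac{1}{2\pi} \log \frac{R}{r}+C$ if $d=2$, and $I(r) \le \frac{r^{2-d}}{(d-2)\omega}+Cr^{3-d}$ if $d \ge 3$. In the latter case the additive constant is absorbed, since $1 \le Cr^{(3-d)/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{smoothingtheorem}}

\begin{proof} We begin as in \cite{BOR}. The coupling $\nu(\mathrm{d}x) Q(x,\mathrm{d}y)$ shows that $W_2(\nu,\nu Q) \le r$. Keeping $c\sigma$ in place and moving only $\mu-c\sigma$ by $Q$ turns $\mu$ into $\mu Q$, so $W_2(\mu,\mu Q) \le (1-c)^{1/2}r$. By the triangle inequality, it remains to bound $W:=W_2(\mu Q,\nu Q)$.

Take $\vartheta,f,g$ from Kantorovich duality for the pair $\mu Q,\nu Q$. After moving a constant from $f$ to $g$, we have $f \in \mathcal{L}$. The constraint at $x=y$ says that $g \le -f$, and therefore
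\begin{equation}\label{dual}
W^2=\int f \dd(\mu Q)+\int g \dd(\nu Q) \le \int Qf \dd(\mu-\nu) .
\end{equation}
For $\vartheta$-almost every $(x,y)$ and every $z \in M$,
\[ f(z)-f(x) \le \rho(z,y)^2-\rho(x,y)^2 \le 2\rho(x,y)\rho(x,z)+\rho(x,z)^2 . \]
Hence $|\nabla f(x)| \le 2\rho(x,y)$: this is trivial if $\nabla f(x)=0$, and otherwise we let $z=\exp_x(u \nabla f(x))$ and $u \downarrow 0$. Consequently
\begin{equation}\label{gradient}
\frac{b}{V} \| \nabla f \|_2^2 \le \int |\nabla f|^2 \dd(\mu Q) \le 4 \int \rho^2 \dd\vartheta = 4W^2 .
\end{equation}
Let $S$ be the supremum in the theorem, which we may assume finite. By \eqref{dual} and \eqref{gradient}, $W^2 \le S \| \nabla f \|_2 \le 2\sqrt{V/b}\, SW$. Thus $W \le 2\sqrt{V/b}\,S$.
\end{proof}

\section{Strongly mixing random variables}\label{mixingsection}

Theorem \ref{maintheorem} will follow from the next estimate by choosing the radius.

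\begin{thm}\label{radiustheorem} Let $d \ge 2$. Under the assumptions of Theorem \ref{maintheorem}, for every $0<r \le R$,
\[ \sqrt{\E W_2^2(\mu_N,\mu)} \le c_1 r + 2D(r) \sqrt{\frac{V(1+48B)}{cN}} . \]
\end{thm}

Given $M$-valued random variables $X,Y$ and bounded Borel maps $v,w$ from $M$ to a separable real Hilbert space, write
\[ \Cov(v,w)=\E \langle v(X),w(Y) \rangle-\langle \E v(X),\E w(Y) \rangle = \int \langle v(x),w(y) \rangle \dd\tau(x,y) . \]
As $\tau$ has total variation $2\beta(X,Y)$, we have at once
\begin{equation}\label{beta}
|\Cov(v,w)| \le 2\beta(X,Y) \sup \| v \| \sup \| w \| .
\end{equation}
This is all that the $\beta$-mixing case requires. For the $\alpha$-mixing case we use the inequality of Dehling and Philipp \cite{DP}. It is a form of Grothendieck's inequality, and the proof below is the standard one by Gaussian truncation, cf.\ \cite[Section 3.5]{VE}.

\begin{lem}\label{covariancelemma} We have $|\Cov(v,w)| \le 24 \alpha(X,Y) \sup \| v \| \sup \| w \|$.
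\end{lem}

\begin{proof} Let $L \le 2$ be the supremum of $|\Cov(v,w)|$ over all separable Hilbert spaces and all Borel maps $v,w$ into their unit balls. By dominated convergence, maps into the unit balls of $\mathbb{R}^n$, $n \ge 1$, give the same supremum. Take two such maps, and embed $\mathbb{R}^n$ isometrically in $L^2(\gamma)$ by $a \mapsto \langle a,\cdot \rangle$, where $\gamma$ is the standard Gaussian measure on $\mathbb{R}^n$. Each value $\xi$ of $v$ or $w$ is then a centered Gaussian variable of variance at most $1$.

Let $T\xi=\max \{ -\sqrt{3},\min \{ \xi,\sqrt{3} \} \}$, so that $\| T\xi \| \le 1$. Since $|\xi-T\xi| \le \xi^2/(4\sqrt{3})$ and $\int \xi^4 \dd\gamma \le 3$, we also have $\| \xi-T\xi \| \le 1/4$. Now
\[ \Cov(v,w)=\Cov(Tv,Tw)+\Cov(v-Tv,w)+\Cov(Tv,w-Tw) . \]
The first term is a $\gamma$-average of covariances of real functions bounded by $\sqrt{3}$, so its modulus is at most $12\alpha(X,Y)$ by \eqref{scalar}. Each of the other two has modulus at most $L/4$. Thus $L \le 12\alpha(X,Y)+L/2$.
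\end{proof}

\begin{proof}[Proof of Theorem \ref{radiustheorem}] With the norm $\| \nabla f \|_2$, the space $\mathcal{L}$ is a separable inner product space, being isometric to a space of square integrable vector fields. Let $f_1,f_2,\ldots \in \mathcal{L}$ be any orthonormal sequence with dense span, and put $v(x)=(A_rf_k(x))_{k \ge 1}$. By Lemma \ref{spherelemma}, the functional $f \mapsto A_rf(x)$ has norm at most $D(r)$. Hence $\| v(x) \|_{\ell^2} \le D(r)$, and $A_rf(x)=\langle a,v(x) \rangle$, where $a$ is the coefficient sequence of $f$ and $\| a \|_{\ell^2}=\| \nabla f \|_2$. The map $v:M \to \ell^2$ is Borel because its coordinates are continuous.

Theorem \ref{smoothingtheorem} with $Q=A_r$ and $b=c$ now gives
\[ W_2(\mu_N,\mu) \le c_1 r + \frac{2}{N} \sqrt{\frac{V}{c}} \, \bigg\| \sum_{n=1}^N \big( v(X_n)-\E v(X_n) \big) \bigg\| . \]
Expanding the square and using Lemma \ref{covariancelemma}, we find
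\[ \E \bigg\| \sum_{n=1}^N \big( v(X_n)-\E v(X_n) \big) \bigg\|^2 \le D(r)^2 \bigg( N+48 \sum_{m<n} \alpha(X_m,X_n) \bigg) \le D(r)^2 (1+48B) N . \]
Minkowski's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maintheorem}] Note that $c \le 1$ and $1 \le c_1 \le 2$.

(i) The case $N=1$ follows from $W_2 \le \diam M$. For $N \ge 2$, take $r=R/\sqrt{N}$. Then $D(r)=\sqrt{\log N/(4\pi)}+C$, and in particular $D(r)^2 \le C\log N$. By the triangle inequality in $\mathbb{R}^2$,
\[ \sqrt{D(r)^2+48BD(r)^2} \le \sqrt{\frac{\log N}{4\pi}+48BD(r)^2}+C \le \sqrt{\frac{(1+CB)\log N}{4\pi}}+C . \]
Inserting this and $c_1r \le C/\sqrt{cN}$ in Theorem \ref{radiustheorem} proves (i).

(ii) Define $r$ by
\[ r^d=\frac{d-2}{\omega c_1^2} \cdot \frac{V(1+48B)}{cN} . \]
If $r \le R$, then Theorem \ref{radiustheorem} gives
\[ \sqrt{\E W_2^2(\mu_N,\mu)} \le c_1r+\frac{2c_1r}{d-2} \left( 1+Cr^{1/2} \right) \le \frac{d}{d-2} c_1r+Cr^{3/2} . \]
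If $r>R$, the final bound still holds, as $W_2 \le \diam M \le Cr^{3/2}$. Substituting the value of $r$ gives the estimate in (ii).

It remains to check the numerical inequality \eqref{kappa}. The $d$th power of the ratio of its two sides is
\[ q_d=\frac{d^{d/2+1} \Gamma(d/2)}{16(d-2)^{d-2}} . \]
We have $q_3=0.863\ldots$, $q_4=1$, $q_5=0.860\ldots$ and $q_6=81/128$, while for $d \ge 5$
\[ \frac{q_{d+2}}{q_d}=\frac{1}{2} \left( 1+\frac{2}{d} \right)^{d/2+2} \left( 1-\frac{2}{d} \right)^{d-2} \le \frac{1}{2} e^{8/d-1}<1 . \qedhere \]
\end{proof}

\section{Smoothing with the heat kernel}\label{heatsection}

Nothing in this section is needed for Theorem \ref{maintheorem}. We show that the Berry--Esseen inequality of \cite{BOR}, with the same constants, is the special case of Theorem \ref{smoothingtheorem} in which $Q$ is the heat kernel. Any dimension $d \ge 1$ is allowed.

Let $P_t=e^{t\Delta}$. Let $\phi_k$, $k \ge 0$, be a real orthonormal basis of $L^2(M,\sigma)$ with $\Delta\phi_k=-\lambda_k\phi_k$ and $\phi_0=1$, and write $\widehat{\mu}(k)=\int \phi_k \dd\mu$. Choose $\eta \ge 0$ such that the Ricci curvature is at least $-\eta$, and put $a=(d-1)\sqrt{\eta}$ and $K=\frac{2a}{3}(d+a\,\diam M)^{1/2}$.

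\begin{thm}[{\cite[Theorem 5]{BOR}}]\label{heattheorem} Let $t>0$, $c \ge 0$ and $\mu,\nu \in \mathcal{P}(M)$ with $\mu \ge c\sigma$. If $b>0$ is the minimum of the density of $\mu P_{t/2}$ with respect to $\sigma$, then
\[ W_2(\mu,\nu) \le c_1 \left( dt+Kt^{3/2} \right)^{1/2}+\frac{2}{\sqrt{b}} \left( \sum_{k=1}^{\infty} \frac{e^{-\lambda_kt}}{\lambda_k} |\widehat{\mu}(k)-\widehat{\nu}(k)|^2 \right)^{1/2} . \]
\end{thm}

\begin{proof} We bound the cost of smoothing as in \cite{BOR}. The Laplacian comparison theorem \cite{WE} gives $\Delta\rho(x,\cdot)^2 \le 2d+2a\rho(x,\cdot)$ in the sense of distributions. Therefore $F(s)=\int \rho(x,y)^2 P_{s/2}(x,\mathrm{d}y)$ satisfies $F(0^+)=0$ and $F' \le d+a\sqrt{F}$. Since $\sqrt{F} \le \diam M$, integration gives $F(s) \le (d+a\,\diam M)s$. Inserting this bound and integrating again gives $F(t) \le dt+Kt^{3/2}$.

Thus Theorem \ref{smoothingtheorem} applies with $Q=P_{t/2}$ and $r^2=dt+Kt^{3/2}$. For $f \in \mathcal{L}$ and $\widehat{f}(k)=\int f\phi_k \dd\sigma$, we have
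\[ \int Qf \dd(\mu-\nu)=\sum_{k=1}^{\infty} e^{-\lambda_kt/2} \widehat{f}(k) \big( \widehat{\mu}(k)-\widehat{\nu}(k) \big), \qquad \sum_{k=1}^{\infty} \lambda_k \widehat{f}(k)^2 \le \frac{\| \nabla f \|_2^2}{V} . \]
The second relation is Bessel's inequality for the vector fields $\nabla\phi_k/\sqrt{\lambda_k}$, which are orthonormal with respect to $\sigma$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $\nu=\mu_N$, the series in Theorem \ref{heattheorem} is the squared norm of $N^{-1}\sum_{n=1}^N (v(X_n)-\E v(X_n))$, where now $v=(v_k)_{k \ge 1}$ with $v_k=e^{-\lambda_kt/2}\lambda_k^{-1/2}\phi_k$. Expand its expectation as in the proof of Theorem \ref{radiustheorem}. By \eqref{beta} and \eqref{scalar}, the covariance belonging to a pair $m<n$ is at most
\[ \min \bigg\{ 2\beta(X_m,X_n) \sup \| v \|^2, \ 4\alpha(X_m,X_n) \sum_{k=1}^{\infty} \sup v_k^2 \bigg\} , \]
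and the resulting estimate is \cite[Theorem 8]{BOR}.

\end{document}
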